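# Carrying Bayes optimality through time: sparse time-varying graphons with node turnover

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the edge probabilities of a time-varying graphon when nodes serve staggered terms and each node has a bounded expected number of edges. The graphon is unknown, piecewise continuous, bounded away from zero, and changes little during one term. We determine the limiting time-averaged Bayes risk for all but countably many edge densities. We then construct a multi-stage estimator that runs in almost linear time and show that its optimality propagates through time. Consider an interval on which the Bayes risk has no first-order transition and no latent feature is completely undetectable. If local algorithms are optimal at one time in the interval, the estimator attains the Bayes risk over the whole interval. The population may have constant size, and no latent position is revealed. The interval may contain times far below the Kesten–Stigum threshold, where the static problem is believed to be intractable. If the population starts very small and the graphon does not change, none of these three conditions is needed, again for all but countably many densities.

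## 1 Introduction

Many networks are recorded as a sequence of snapshots whose connection probabilities change gradually. The time-varying graphon describes such data without a parametric form. Pensky (2019) studied its minimax theory using an estimator that searches over partitions of the nodes. Lee, Li and Rothman (2026) sought a computationally feasible alternative, and obtained error bounds by smoothing first over time and then over nodes. This leaves a basic question: when can a feasible estimator be as accurate as an unrestricted one?

For static networks there appears to be an obstacle. Spectral estimators miss the minimax rate (Gao et al., 2015; Xu, 2018), and so do low-degree polynomials (Luo and Gao, 2024). In sparse block models with many communities, accurate estimation is possible below the Kesten–Stigum threshold but is conjectured to be intractable there (Decelle et al., 2011). Low-degree polynomials then do no better than a constant estimator (Sohn and Wein, 2025). Temporal smoothing reduces a dynamic problem to a static one, so it faces the same obstacle.

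We use a feature of the Senate data analyzed by Lee et al. Senators are replaced in staggered elections, which those authors accommodate by aggregating senators into states. We model the replacement directly. Newcomers can be located through their contacts with incumbents, and they later serve as the reference for their successors. A solution found when the problem is easy can thus be handed on to times when it is hard. The difficulty is to show that accuracy survives an unbounded number of generations while the unknown graphon changes.

We work with bounded expected degree and a positive, piecewise continuous graphon. There are three results.

1. Theorem 1 gives the limiting Bayes risk in terms of a reconstruction problem on a tree, outside a countable set of densities.
2. Theorem 2 is the main result. Suppose that on an interval the Bayes risk has no first-order transition and every latent feature is weakly detectable. Then one easy time suffices for an almost linear time estimator to attain the Bayes risk over the interval. The estimator does not know the graphon, while the benchmark does.
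3. Theorem 3 removes these conditions for time-invariant graphons when the population starts very small, again outside a countable set of densities.

Exact optimality of belief propagation is known for static symmetric block models with two communities or a strong signal (Mossel et al., 2016; Yu and Polyanskiy, 2022; Gu and Polyanskiy, 2023). Ghasemian et al. (2016) give cavity-method predictions for block models with changing memberships. Hajek and Sankagiri (2019) start message passing in a growing graph from a search over its first vertices.

The closest idea is spatial coupling, in which a known model and a revealed boundary let a decoding wave travel along a chain (Kudekar et al., 2011; Barbier et al., 2016). Here the model is unknown, infinite-dimensional and drifting, and no boundary is revealed. We also use the sliding method (Berestycki and Nirenberg, 1991) and the $\chi^2$ form of the less-noisy order (Makur and Polyanskiy, 2018). Gu et al. (2020) applied that order to trees, and Jain et al. (2019) analyzed quantized messages for the binary symmetric channel. Our main technical step is an additive form of the comparison, under which a small surplus of edges absorbs the errors of every generation.

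Section 2 describes the model and estimator. Section 3 states the theorems, Section 4 gives an example, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Sparse time-varying graphon model with turnover

Snapshots are taken at $t_k=k/m$, $k=1,\dots,m$. Let $h$ be the length of a term, and let $N:[-h,1]\to[1,\infty)$ be nondecreasing and differentiable. Node $i$ enters at the time $e_i$ given by $\int_{-h}^{e_i}N=ih$ and is present during $[e_i,e_i+h)$. The number $n_t$ of nodes present at time $t$ is about $N(t)$. The total number of nodes is $n$.

**Definition 1.** Let $f:[0,1]^3\to[0,1]$ be symmetric in its first two arguments, and let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$. For distinct nodes present at time $t$, put
$$P^{(t)}_{ij}=\rho_t f(\xi_i,\xi_j,t),\qquad \rho_t=\frac{\lambda}{mhN(t)} .$$
Given $\xi$, the observations $A^{(t_k)}_{ij}$, $i<j$, are independent Bernoulli variables with means $P^{(t_k)}_{ij}$.

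A node has about $\lambda\int f(\xi_i,y,t)\,dy$ expected edges during its term. The entry times and $\rho_t$ are known. The loss and the Bayes risk are
$$\mathcal L(t)=\frac{\|\hat P^{(t)}-P^{(t)}\|_F^2}{\rho_t^2n_t^2},\qquad R_n(t)=\inf_{\hat P}\mathbb E\,\mathcal L(t).$$
The infimum is over estimators that use all snapshots, know $f$, and have unlimited computing time.

**Example 1.** If $N$ is constant, there are $N$ fixed seats whose occupants are replaced in rotation.

**Example 2.** If $N(t)=(a+t/h)^2$, the population grows from size $a^2$. In general, we say that the population *starts small* if $N(0)\le\sqrt{\log(1/h)}$.

### 2.2 Nonparametric estimation by multi-stage smoothing

Set aside each edge for validation, independently with probability $p=1/\log(1/h)$. The others are training edges.

A *run* is specified by positive integers $T\ge3,H,S,K$, a starting time $\tau_0$, a direction, and an initial grouping. Stage $s$ is centered at $\tau_s=\tau_0\pm sh/H$. Its *window* $V_s$ consists of the nodes entering in $\tau_s+[-Th,Th)$. The run stops when this interval leaves $[0,1-h]$. Cut the interval into $L=2TH$ equal parts, and call the nodes entering in one part a *cohort*. Each node belongs to at most $L$ consecutive windows.

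We use cross-fitting, so that the labels used to classify a node do not depend on its own edges. Put $B=LH$. The *fold* of node $i$ at stage $s$ is the digit in position $s \bmod L$ of the base-$B$ expansion of $i$. A *schedule* for stage $s$ is a list of folds $\beta=(\beta_{s+1},\dots,\beta_{s+L-1})$. It *withholds* node $i$ if, for some $s'$ in this range, $i\in V_{s'}$ and $i$ has fold $\beta_{s'}$ at stage $s'$.

For each schedule, stage $s$ labels the nodes of $V_s$ that are not withheld. At stage 0, a label consists of the cohort and the initial group. For $s\ge1$, fix a schedule $\beta$, a cohort and a fold $b$. Let $\Phi$ be the nodes of that cohort and fold that $\beta$ does not withhold. The list $b\beta=(b,\beta_{s+1},\dots,\beta_{s+L-2})$ is a schedule for stage $s-1$, and it withholds all of $\Phi$.

**Step 1: Temporal aggregation.** For $i\in\Phi$, let $Y_i(z)$ count the training edges from $i$ to nodes labelled $z$ at stage $s-1$ under $b\beta$. Use only snapshots at which both cohorts concerned are entirely present.

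**Step 2: Node-domain grouping.** For count vectors $y,y'$ with sums $|y|,|y'|\le S$, let $\hat g(y)$ be the frequency of $y$ in $\Phi$, and put
$$\hat\Gamma(y,y')=\frac1{|\Phi|}\sum_{i\in\Phi}\frac{(-1)^{|Y_i|-|y|-|y'|}\,(Y_i)_{y+y'}}{y!\,y'!}.$$
Here $(Y)_y$ is the product of the coordinatewise falling factorials. Among maps $G$ from these vectors to $\{1,\dots,K\}$, let $\hat G$ maximize
$$\sum_{l=1}^K\frac{\sum_{y,y'\in G^{-1}(l)}\hat\Gamma(y,y')}{K^{-2}+\sum_{y\in G^{-1}(l)}\hat g(y)}.\tag{1}$$
Put $\hat G(y)=0$ if $|y|>S$. The new label of $i$ consists of its cohort, $b$, and $\hat G(Y_i)$.

**Remark 1.** Criterion (1) is a $K$-means criterion for the posterior densities of the latent positions. These densities are unknown. Their inner products can nevertheless be estimated, by a Poisson identity of the kind used by Robbins (1956).

### 2.3 Parameter tuning by cross-validation

Let $\ell=\lfloor\log\log\log(1/h)\rfloor$. The library contains all runs with $T,H,S,K\le\ell$, either direction, $\tau_0\in\{1/\ell,\dots,1-1/\ell\}$, and a single initial group. If the population starts small, it also contains the forward runs from $\tau_0=Th$ with every assignment of $V_0$ to $K$ groups.

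**Step 3: Block averaging.** Cut $[0,1]$ into intervals $\Delta$ of length between $ph$ and $2ph$. From each run passing through $\Delta$, take the stage centered nearest to $\Delta$, with the all-zero schedule. Give its withheld nodes one extra label. Let $A^{\rm val}_{ij}$ count validation edges during $\Delta$, and put $\varrho=p\sum_{t_k\in\Delta}\rho_{t_k}$. Minimize
$$\sum_{i<j}\bigl(\varrho\,\phi_{ij}^2-2\phi_{ij}A^{\rm val}_{ij}\bigr)\tag{2}$$
over runs and over arrays $\phi_{ij}\in[0,1]$ that depend only on the two labels. The sum is over nodes present throughout $\Delta$. For $t\in\Delta$, set $\hat P^{(t)}_{ij}=\rho_t\phi_{ij}$. All remaining entries are zero.

For each run, the minimizer of (2) is a table of clipped block averages. The numbers of runs, schedules, labels and maps $G$ are all $h^{-o(1)}$. Since $n\ge1/h$, the labels and tables can be computed from the list of edges in expected time $n^{1+o(1)}+O(m)$.

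## 3 Theoretical properties of the multi-stage estimator

**Assumption 1** (Regular graphon). We have $c\le f\le1$ for some $c>0$. There is a finite partition of $[0,1]$ into nondegenerate intervals $I_a$ such that $f$ is uniformly continuous on each $I_a\times I_b\times[0,1]$.

Apart from positivity, this is weaker than the Hölder and piecewise Lipschitz conditions of Lee et al.

**Assumption 2** (Gradual turnover). The graphon $f$ and the density $\lambda$ are fixed, and
$$h\to0,\qquad mh^2\to\infty,\qquad h\sup(\log N)'\to0,\qquad \int_0^1\frac{dt}{hN(t)}\to0 .$$

The conditions on $N$ hold in Example 1 if $hN\to\infty$, and in Example 2 if $a\to\infty$.

We describe the Bayes risk with a branching process. Let $w(u)=(1-|u|)_+$ be the overlap of two terms that begin $u$ terms apart. Fix $t$, a density $\kappa$ and a half-width $T$. An individual $(u,x)$ has children given by a Poisson process on $[-T,T]\times[0,1]$ with intensity
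$$\kappa\,w(u-u')f(x,x',t)\,du'\,dx'.$$
The root is $(u,X)$, with $X$ uniform. The observation $Z^d_T(u)$ consists of the first $d$ generations, all their $u$-coordinates, and the latent positions of generation $d$ only. For two independent trees, define
$$\mathcal R(t,\kappa)=\lim_{T\to\infty}\lim_{d\to\infty}\mathbb E\operatorname{Var}\bigl\{f(X,\tilde X,t)\mid Z^d_T(0),\tilde Z^d_T(0)\bigr\}.$$
The limits are monotone and are taken in this order. The result is nonincreasing in $\kappa$.

**Theorem 1.** *Under Assumptions 1 and 2, for every interval $I\subset[0,1]$,*
$$\int_I\mathcal R(t,\lambda+)\,dt\le\liminf\int_IR_n\le\limsup\int_IR_n\le\int_I\mathcal R(t,\lambda-)\,dt .$$
*In particular, $\int_IR_n\to\int_I\mathcal R(t,\lambda)\,dt$ for all but countably many $\lambda$. If $f(\cdot,\cdot,t)$ is uniformly within $\varepsilon_r$ of an $r$-block function with values in $[c,1]$, then*
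$$\mathcal R(t,\lambda)\le \frac{4\log r}{\lambda}+\frac{2\varepsilon_r^2}{c}.\tag{3}$$

For piecewise Lipschitz graphons, (3) is $O(\lambda^{-1}\log\lambda)$ as $\lambda\to\infty$. For comparison, the spectral rate for a static network of degree $\lambda$ is $\lambda^{-2/3}$ (Xu, 2018).

Define $\mathcal R_{\rm loc}(t,\kappa)$ like $\mathcal R$, but with $T=\infty$ and no latent position shown. This is the error of belief propagation started without information, and it describes algorithms that inspect bounded neighborhoods. We call $t$ *easy* if $\mathcal R_{\rm loc}(t,\lambda)=\mathcal R(t,\lambda)$.

Let $\mathcal V$ be the closed convex hull, in the supremum norm, of the functions $\pm1$ and $\pm f(x,\cdot,t)$, for all $x$ and $t$. Write $\|v\|$ for the $L^2[0,1]$ norm. The next two assumptions concern a closed interval $I$ and a number $\lambda_0\in(0,\lambda)$.

**Assumption 3** (No undetectable feature). For every $\alpha>0$ there are $T_0$ and $j_0>0$ such that, at density $\lambda_0$,
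$$\mathbb E\bigl[\mathbb E\{v(X)\mid Z^d_{T_0}(u)\}^2\bigr]\ge j_0$$
for all $t\in I$, $d\ge1$, $|u|\le T_0$ and $v\in\mathcal V$ with $\|v\|\ge\alpha$.

**Assumption 4** (No first-order transition). For each $t\in I$, the function $\mathcal R(t,\cdot)$ is continuous at every point of $(\lambda_0,\lambda]$.

**Theorem 2.** *Let Assumptions 1–4 hold. Suppose that either (a) $I$ contains an easy time $t_0\in(0,1)$, or (b) $0\in I$ and the population starts small. Then the estimator of Section 2 satisfies*
$$\limsup\mathbb E\,\mathcal L(t)\le\mathcal R(t,\lambda)\quad\text{for every }t\in I\cap(0,1),\qquad \int_I\{\mathbb E\,\mathcal L(t)-R_n(t)\}\,dt\to0 .\tag{4}$$

Excess risk is the expected squared distance to the posterior mean. So the estimator asymptotically reproduces the posterior mean under the true graphon.

**Proposition 1.** *Let Assumption 1 hold. Assumption 3 holds for every $\lambda_0$ if the degree function $x\mapsto\int f(x,y,t)\,dy$ is one-to-one for each $t\in I$. A time $t$ is easy if $\lambda\{\sup f(\cdot,\cdot,t)-\inf f(\cdot,\cdot,t)\}^2<c$.*

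Applying Theorem 2 on $[\varepsilon,t^*]$ for small $\varepsilon$ gives the following statement about networks whose structure emerges gradually.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that $f(\cdot,\cdot,0)$ is constant and that the degree function is one-to-one for $t>0$. If Assumption 4 holds on $I=[0,t^*]$, then (4) holds.*

The last result allows arbitrary symmetries and undetectable features.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose that $f$ does not depend on $t$ and the population starts small. Then (4) holds with $I=[0,1]$ for all but countably many $\lambda$.*

## 4 An example below the Kesten–Stigum threshold

Take a constant population and $r\ge2$ blocks of equal size. For $x$ in block $a$ and $y$ in block $b$, let
$$\lambda f(x,y,t)=d_0\,\theta_a\theta_b\,(1+\mathbf 1\{a=b\}),\qquad \theta_a=1+a\,\zeta(t),\qquad d_0=C_0\,r\log r .$$
Here $\zeta\ge0$ is continuous, $C_0$ is a large absolute constant, and $\lambda$ is large enough that $f\le1$.

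**Proposition 2.** *Assumptions 3 and 4 hold on $[0,1]$ with $\lambda_0=\lambda/2$. Every time at which $\zeta(t)$ exceeds a constant depending on $r$ is easy. Where $\zeta(t)=0$, the risk $\mathcal R(t,\lambda)$ is $O(r^{-4})$ times the variance of $f(\xi_1,\xi_2,t)$.*

Suppose that $\zeta$ is large during one short episode and zero otherwise. Outside the episode the network is a symmetric block model with degree of order $r\log r$, while the Kesten–Stigum threshold is $(r+1)^2$. For large $r$, the data from a few terms form a thinned static block model in the conjecturally hard regime. Theorem 2 nevertheless gives Bayes optimality on $[0,1]$, including times when no node from the episode is present.

## 5 Discussion

The proof of Theorem 1 shows that distant snapshots have negligible statistical value on average. The estimator uses them for a computational purpose. They provide a continuous path from a problem it can solve to the problem of interest.

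The results require turnover and make no claim about a population whose members never change. They are asymptotic. The constants come from compactness, and the search in Step 2 is not meant for practical use. We expect that structure born through a first-order transition, and never connected to an easy time, cannot be found efficiently, but we do not prove this. It is also open whether a spectral step can replace Assumption 3 in Theorem 2.

## A Appendix: Proofs

Replace each Bernoulli variable by a Poisson variable with the same mean. This changes the joint law by at most $\sum_kn_{t_k}^2\rho_{t_k}^2=O(1/(mh^2))$ in total variation. The loss is bounded, so we may work with Poisson counts. Training and validation edges are then independent given $\xi$. Assumption 2 also gives $N(0)\to\infty$, and $hN(t)\to\infty$ for each $t>0$.

### A.1 Information profiles

Let $\mathcal Q\subset\mathcal V$ be the closed convex hull of the constant 1 and the slices $f(x,\cdot,t)$. The set $\mathcal K=\mathcal Q\times\mathcal V$ is compact by the Arzelà–Ascoli theorem. Define $\mathcal K_t\subset\mathcal K$ in the same way, using only the slices at time $t$ and no constants.

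A *labelled measure* is a finite measure $\gamma$ on pairs $(x,z)$, where $x\in[0,1]$ and $z$ is a label. Write $\gamma(v\mid z)$ for the conditional mean of $v(x)$. The *profile* of $\gamma$ is
$$J_\gamma(q,v)=\int\frac{\gamma(v\mid z)^2}{\gamma(q\mid z)}\,\gamma(dz)=\sup_\phi\int\{2v(x)\phi(z)-q(x)\phi(z)^2\}\,d\gamma .\tag{5}$$
Norms of profiles, and inequalities between them, are uniform over $\mathcal K$ unless stated otherwise. Uniform limits of profiles are also called profiles. We use four properties.

**(P1)** On $\mathcal K$ one may take $|\phi|\le1/c$ in (5). Hence profiles of bounded mass are uniformly Lipschitz in $(q,v)$, and $\|J_\gamma-J_{\gamma'}\|\le C\|\gamma-\gamma'\|_{TV}$.

**(P2)** Profiles are homogeneous in $\gamma$ and add over measures with disjoint label sets.

**(P3)** If the $x$-marginal is uniform, $J(q,\cdot)$ is a nonnegative quadratic form on $L^2$. It satisfies $J(1,v)\le J(q,v)\le J(1,v)/c$. It lies between $J_{\rm triv}=(\int v)^2/\int q$ and $J_{\rm id}=\int v^2/q$.

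**(P4)** If the label of $J_-$ is a randomized function of the label of $J_+$, then
$$0\le(J_+-J_-)(q,v)\le C\{(J_+-J_-)(1,v)+(J_+-J_-)(1,q)\}.$$
This follows from Taylor's formula and the tower property, because $(a,b)\mapsto b^2/a$ is convex with bounded Hessian on $[c,1]\times[-1,1]$.

Given $\gamma$, draw $X$ uniformly and label it by a Poisson process with intensity $\int_y f(X,y,t)\,\gamma(dy,dz)$. Denote the resulting profile by $\mathsf U_tJ_\gamma$. The next lemma shows that it depends on $\gamma$ only through $J_\gamma$. It also shows that $\mathsf U_t$ is monotone and Lipschitz, so that it extends to limits. By (P1), $\mathsf U_t$ is uniformly continuous in $t$ on inputs of bounded mass.

**Lemma 1.** *Let $D=\sup_{\mathcal K_t}(J-J')\ge0$. For all $q\in\mathcal Q$ and $v\in L^2$,*
$$(\mathsf U_tJ-\mathsf U_tJ')(q,v)\le D\sup_{0\le a\le1}\bigl\{J_{\rm id}-\mathsf U_t(aJ+(1-a)J')\bigr\}(q,v)\le\frac{D\|v\|^2}{c}.$$

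*Proof.* By continuity, we may take $J=J_\gamma$, $J'=J_{\gamma'}$ and $v$ bounded. Give $X$ the density $q/\int q$ and put $\Theta=v(X)/q(X)$. Observe conditionally independent Poisson processes built from $a\gamma$ and $a'\gamma'$, and let $\langle\cdot\rangle$ be the posterior mean. The profile of this observation at $(q,v)$ is
$$\Psi(a,a')=\Bigl(\int q\Bigr)\mathbb E\langle\Theta\rangle^2 .$$

Increase $a$ by $\varepsilon$. The increase in $\mathbb E\langle\Theta\rangle^2$ is the expected squared change in $\langle\Theta\rangle$. The cases of no new point and of several new points contribute $O(\varepsilon^2)$. Put
$$q_*=\langle f(X,\cdot,t)\rangle,\qquad v_*=\langle(\Theta-\langle\Theta\rangle)f(X,\cdot,t)\rangle .$$
A single new point $z$ occurs with intensity $\varepsilon\gamma(q_*\mid z)\gamma(dz)\{1+O(\varepsilon)\}$. It moves the posterior mean by $\gamma(v_*\mid z)/\gamma(q_*\mid z)+O(\varepsilon)$. The same calculation applies to $a'$, so
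$$\Psi(a+\varepsilon,a')-\Psi(a,a'+\varepsilon)=\varepsilon\Bigl(\int q\Bigr)\mathbb E\,(J-J')(q_*,v_*)+O(\varepsilon^2).$$

Let $\sigma^2$ be the posterior variance of $\Theta$. Then $v_*=\sigma v'$ for some $(q_*,v')\in\mathcal K_t$, and hence $(J-J')(q_*,v_*)\le D\sigma^2$. Also $(\int q)\,\mathbb E\sigma^2=J_{\rm id}(q,v)-\Psi(a,a')$. Telescope from $(0,1)$ to $(1,0)$ and let $\varepsilon\to0$. ∎

**Lemma 2.** *Let $\kappa_1<\kappa_2$. Suppose that $\mathsf U_tJ\ge j_0$ at all $(q,v)\in\mathcal K$ with $\|v\|^2\ge c/(2\kappa_2)$. If $J\le J'+D$ and $0\le D\le c(\kappa_2-\kappa_1)j_0/\kappa_2$, then*
$$\kappa_1\mathsf U_tJ\le\kappa_2\mathsf U_tJ'+D/2 .$$

*Proof.* By Lemma 1,
$$\kappa_1\mathsf U_tJ-\kappa_2\mathsf U_tJ'\le\kappa_2D\|v\|^2/c-(\kappa_2-\kappa_1)\mathsf U_tJ .$$
This is at most $D/2$ if $\|v\|^2<c/(2\kappa_2)$. Otherwise it is at most zero, since $\|v\|\le1$. ∎

Profiles also control the estimation error. For labelled probability measures $\gamma,\gamma'$, let $\mathcal E_t(\gamma,\gamma')$ be the second moment of the conditional mean of $f(x,x',t)$ given $(z,z')$, under $\gamma\otimes\gamma'$. This is symmetric in $\gamma,\gamma'$. It equals $\int J_\gamma(1,v_{z'})\gamma'(dz')$, where $v_{z'}=\gamma'(f(\cdot,x',t)\mid z')\in\mathcal V$. Replacing one argument at a time gives
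$$J_\gamma\ge J_{\gamma'}-\varepsilon\quad\Longrightarrow\quad\mathcal E_t(\gamma,\gamma)\ge\mathcal E_t(\gamma',\gamma')-2\varepsilon .\tag{6}$$
Thus $\mathcal E_t$ is a continuous monotone function of the two profiles. For uniform marginals it equals $\operatorname{tr}(FMFM')$. Here $F$ is the integral operator with kernel $f(\cdot,\cdot,t)$, and $M,M'$ are the operators of the forms $J_\gamma(1,\cdot)$, $J_{\gamma'}(1,\cdot)$.

### A.2 Profiles of the trees

The profile of $(X,Z^d_T(u))$ satisfies
$$J^0(u)=J_{\rm id},\qquad J^{d+1}(u)=\mathsf U_t\bigl(\kappa\,w*J^d(u)\bigr)\qquad(|u|\le T),$$
with $J^d=0$ outside $[-T,T]$. By Lemma 1 it decreases in $d$, and it increases with $\kappa$ and with the interval. Call its limit $J_{t,\kappa,T}(u)$, and put $J_{t,\kappa}=\lim_TJ_{t,\kappa,T}(0)$. The limits are uniform by equicontinuity. Translating intervals gives
$$J_{t,\kappa,T-|u|}(0)\le J_{t,\kappa,T}(u)\le J_{t,\kappa}.\tag{7}$$
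Hence $J_{t,\kappa}=\mathsf U_t(\kappa J_{t,\kappa})$, and
$$\mathcal R(t,\kappa)=\iint f(x,y,t)^2\,dx\,dy-\mathcal E_t(J_{t,\kappa},J_{t,\kappa}).$$
Similarly, the iterates of $J\mapsto\mathsf U_t(\kappa J)$ from $J_{\rm triv}$ increase to a fixed point $J^{\rm loc}_{t,\kappa}$, whose risk is $\mathcal R_{\rm loc}(t,\kappa)$.

By monotonicity, translation and (P3), Assumption 3 gives
$$J_{t,\kappa,T}(u)(q,v)\ge j_0\qquad(t\in I,\ \kappa\ge\lambda_0,\ T\ge T_0,\ |u|\le T,\ \|v\|\ge\alpha).\tag{8}$$

**Lemma 3.** *Let Assumptions 3 and 4 hold. If $t\in I$ is easy, then $J^{\rm loc}_{t,\lambda}=J_{t,\lambda}$. For each $\kappa\in(\lambda_0,\lambda)$, the map $t\mapsto J_{t,\kappa}$ is continuous on $I$.*

*Proof.* Consider either of the pairs
$$(J_-,J_+)=(J^{\rm loc}_{t,\lambda},J_{t,\lambda})\ \text{ with $t$ easy},\qquad (J_-,J_+)=(J_{t,\kappa-},J_{t,\kappa+}).$$
In each case the two profiles are fixed points of the same map and have the same risk. They satisfy (P4), because they are limits of pairs related by hiding or thinning part of a tree.

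Put $M=M_+-M_-\ge0$. Equality of the risks gives
$$0=\operatorname{tr}(FMFM_+)+\operatorname{tr}(FMFM_-).$$
Both terms are nonnegative, so $M_+^{1/2}FM^{1/2}=0$. Every element of the range of $F$ is a multiple of an element of $\mathcal V$. Thus (8) implies $FM^{1/2}=0$. It follows that $M$ vanishes on the closed range of $F$, which contains the slices at time $t$. By (P4), $J_-=J_+$ on $\mathcal K_t$. By Lemma 1 and the fixed point equation, they agree on $\mathcal K$. This proves the first claim, and continuity in $\kappa$.

Now take $\lambda_0\le\kappa_1<\kappa_2\le\lambda$ and a small $D>0$. Let $t,t'\in I$ be so close that replacing $\mathsf U_t$ by $\mathsf U_{t'}$ costs at most $D/(2\lambda)$. Lemma 2, (8) and induction on $d$ give $\kappa_1J_{t,\kappa_1,T}\le\kappa_2J^d_{t',\kappa_2,T}+D$ for all $d$ and $T\ge T_0$. Hence $\kappa_1J_{t,\kappa_1}\le\kappa_2J_{t',\kappa_2}+D$.

Apply this twice, with $\kappa_1<\kappa<\kappa_2$. For $t'$ near $t$,
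$$\kappa_1J_{t,\kappa_1}-D\le\kappa J_{t',\kappa}\le\kappa_2J_{t,\kappa_2}+D .$$
Continuity in $\kappa$ now gives continuity in $t$. ∎

### A.3 Analysis of a run

At stage $s$, give node $i$ the coordinate $u=(e_i-\tau_s)/h$. For each cohort, form the counting measure of the pairs ($\xi_i$, label) under schedule $\beta$, divided by the size of the cohort. The *state* $J_s^\beta(u)$ is the profile of this measure for the cohort at $u$. It is zero outside the window.

The *true initial grouping* records which of $K$ intervals contains $\xi_i$. These intervals refine the partition in Assumption 1 and have mesh tending to zero as $K\to\infty$.

**Lemma 4.** *Fix $T$ and $\delta>0$. There are fixed $H,S,K$, with $H$ as large as desired, such that the following holds for a run started from a single group or from the true grouping. With probability tending to one, its initial states are within $\delta$ of $J_{\rm triv}$ or $J_{\rm id}$, respectively, and*
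$$\Bigl\|J_s^\beta(u)-\frac1B\sum_b\mathsf U_{\tau_s}\bigl(\lambda\,w*J^{b\beta}_{s-1}(u)\bigr)\Bigr\|\le\delta\tag{9}$$
*for all $s\ge1$, all $\beta$, and all $u$ in the window.*

*Proof. Independence.* The labels at stage $s$ under $\beta$ depend only on the positions and mutual edges of nodes in $V_0\cup\dots\cup V_s$ that $\beta$ does not withhold. This follows by induction. The only entry of $\beta$ missing from $b\beta$ concerns $V_{s+L-1}$, which is disjoint from $V_0,\dots,V_{s-1}$.

Condition on the positions and mutual edges of the nodes outside $\Phi$. The pairs $(\xi_i,Y_i)$, $i\in\Phi$, are then i.i.d., with $\xi_i$ uniform. Given $\xi_i=x$, the coordinates of $Y_i$ are independent Poisson variables with means $\mu_z(x)$. Each $\mu_z$ is a nonnegative multiple of an element of $\mathcal Q$, and the multipliers sum to at most $C$.

*Fold sizes.* A cohort consists of $(1+o(1))N(\tau_s)/H$ consecutive integers. The stages $s,\dots,s+L-1$ use different digits. So the withheld fraction is at most $L/B+o(1)=1/H+o(1)$, and $\Phi$ occupies a fraction $\{1+O(1/H)\}/B$ of its cohort.

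*Means.* The profile $\lambda\,w*J^{b\beta}_{s-1}(u)$ is that of a weighted union of cohort measures. In $\mu$, a cohort has weight $(1-p)\times\text{size}\times\sum\rho_{t_k}$, where the sum is over the snapshots used in Step 1. The two weights differ by $O(H^{-2})+o(1)$, and only $O(H)$ weights are nonzero. Also $f(\cdot,\cdot,t_k)=f(\cdot,\cdot,\tau_s)+o(1)$. By (P1), the profile of $(\xi_i,Y_i)$ is within $C/H+o(1)$ of the $b$th term in (9).

*Compression.* Let $g(y)=\Pr(Y_i=y)$. If $g(y)>0$, the posterior density of $\xi_i$ is
$$\pi_y(x)\propto e^{-|\mu(x)|}\prod_z\mu_z(x)^{y_z}.$$
For $|y|\le S$, this lies in a compact set of functions depending only on $f,\lambda,S$. In particular, the set does not depend on the number of labels.

For a map $G$, let $g_l$ and $\pi_l$ be the probability and posterior density of group $l$. Put
$$\operatorname{Dist}(G)=\sum_{|y|\le S}g(y)\|\pi_y-\pi_{G(y)}\|^2=\sum_{|y|\le S}g(y)\|\pi_y\|^2-\sum_{l=1}^Kg_l\|\pi_l\|^2 .$$
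By compactness, $\min_G\operatorname{Dist}(G)\to0$ as $K\to\infty$, uniformly in the conditioning.

For a Poisson vector, $\mathbb E\{(-1)^{|Y|-|y|}(Y)_y\}=\mu^ye^{-2|\mu|}$. Therefore
$$\mathbb E\,\hat\Gamma(y,y')=g(y)g(y')\int\pi_y\pi_{y'} .$$
The population version of (1) is thus $\sum_lg_l^2\|\pi_l\|^2/(g_l+K^{-2})$. It is within $C_S/K$ of $\sum_lg_l\|\pi_l\|^2$.

The summands of $\hat\Gamma$ have bounded variance, and their number of indices $(y,y')$ is bounded. For any $\varepsilon>0$ and large fixed $K$, Chebyshev's inequality gives $\operatorname{Dist}(\hat G)\le\varepsilon^2$ with probability $1-O(1/N(\tau_s))$. The law $g(y)\pi_y(x)$ is then within $\varepsilon+C/S$ in $L^1$ of the law $g(y)\pi_{\hat G(y)}(x)$. The latter has the same profile as $(\xi,\hat G(Y))$ for a fresh pair $(\xi,Y)$.

*Sampling.* Apply Chebyshev's inequality to the averages of $v(\xi_i)\mathbf 1\{G(Y_i)=l\}$, for every $G$, every $l$, and $v$ in a finite net of $\mathcal V$. By (5), the empirical and population profiles differ by at most $\varepsilon$ for all $G$, with probability $1-O(1/N(\tau_s))$.

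Choose $\varepsilon$ small, $S$ and $H$ large, and then $K$ large. Summing over folds by (P2) gives (9). Each stage has boundedly many schedules, cohorts and folds. The total failure probability is therefore
$$O\Bigl(\sum_s\frac1{N(\tau_s)}\Bigr)=O\Bigl(\int_0^1\frac{dt}{hN(t)}\Bigr)=o(1).$$
The claim about initial states follows from the same sampling argument and the piecewise equicontinuity of $\mathcal V$. ∎

**Lemma 5.** *Fix $t\in(0,1)$. Suppose that, with probability tending to one, some run with fixed tuning has states at least $J_{t,\kappa}-\varepsilon$ on $|u|\le2$ at the stage used for time $t$. Then*
$$\limsup\mathbb E\,\mathcal L(t)\le\mathcal R(t,\kappa)+2\varepsilon+C/H .$$
*The same holds along times tending to $t$, and when the library is replaced by that run alone.*

*Proof.* The nodes present throughout $\Delta$ consist of whole cohorts, apart from a fraction $O(1/H)$. By (P1) and (P2), their empirical profile is at least $J_{t,\kappa}-\varepsilon-C/H$. The best array depending only on labels has mean squared error equal to the empirical mean of $f^2$ minus $\mathcal E_t$, up to $o(1)$. By (6) and the law of large numbers, this is at most $\mathcal R(t,\kappa)+2\varepsilon+C/H+o_P(1)$.

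Condition on $\xi$ and the training edges. Up to a term free of $\phi$, the mean of (2) is $\varrho\sum_{i<j}\{\phi_{ij}-f(\xi_i,\xi_j,t)+o(1)\}^2$. Its scale is $\varrho n_t^2\asymp p^2N(t)$. The deviation from the mean is at most twice the sum, over runs and pairs of labels, of the absolute centered validation counts. That sum has expectation at most $h^{-o(1)}\sqrt{N(t)}$, which is $o(p^2N(t))$. So the minimizer attains the best error up to $o_P(1)$. ∎

### A.4 Proof of Theorem 2

In case (b), put $t_0=0$. Fix a target $t^*\in I\cap(0,1)$. We treat $t^*\ge t_0$ with a forward run. The other case is the same with a backward run.

*Constants.* Fix $\kappa\in(\lambda_0,\lambda)$. Take $T_0,j_0$ from (8) with $\alpha^2=c/(2\lambda)$, and let $0<D\le c(\lambda-\kappa)j_0/\lambda$. By Lemma 3, there is a finite grid $\sigma_0,\sigma_1,\dots$ from $t_0$ to $t^*$ such that:

- $\kappa\|J_{\sigma_{j+1},\kappa}-J_{\sigma_j,\kappa}\|\le D/4$;
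- for $t$ in a neighborhood of $[\sigma_j,\sigma_{j+1}]$, replacing $\mathsf U_t$ by $\mathsf U_{\sigma_j}$ costs at most $D/(16\lambda)$.

The grid is strictly increasing, except that we use $\sigma_0=\sigma_1$ if $t^*=t_0$. Choose $T_1\ge\max(T_0,2)$ so that $\kappa\|J_{\sigma_j,\kappa,T_1}(0)-J_{\sigma_j,\kappa}\|\le D/8$ for all $j$. We will take $T\ge2T_1$ and $\delta\le D/(16\lambda)$, and work on the event of Lemma 4.

A *$j$-template* is a translate $E$ of $J_{\sigma_j,\kappa,T_1}$ whose support lies in the window. On its support it satisfies $E=\mathsf U_{\sigma_j}(\kappa\,w*E)$. Say that stage $s$ *carries* $E$ if
$$\kappa\,w*E\le\lambda\,w*J_s^\beta+D\qquad\text{for all $u$ and $\beta$}.$$

*Starting.* In case (b), the library contains the run with the true grouping. Its initial states are within $\delta$ of $J_{\rm id}$, so stage 0 carries the centered 0-template.

In case (a), use a run with $\tau_0\in[t_0-2/\ell,t_0-1/\ell]$. By Lemma 3, some fixed number $d$ of iterations of $\mathsf U_{t_0}(\lambda\,\cdot)$ brings $J_{\rm triv}$ within $D/(2\lambda)$ of $J_{t_0,\lambda}$. Take $T>T_1+d$. By (9) and Lemma 1, the states at stage $d$ are within $C_d\delta+o(1)$ of this iterate on $|u|\le T_1$. For small $\delta$, (7) shows that stage $d$ carries the centered 0-template.

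*Sliding.* Suppose stage $s-1$ carries a $j$-template $E$, and $\tau_s$ lies in the chosen neighborhood of $[\sigma_j,\sigma_{j+1}]$. Lemma 2 and (9) give
$$\kappa E(u)\le\lambda J_s^\beta(u)+5D/8 .\tag{10}$$
This is trivial outside the support of $E$, so it holds for all $u$. Translating $E$ by at most $\eta=cD/(8\lambda)$ changes $\kappa\,w*E$ by at most $2\lambda\eta/c=D/4$. Hence stage $s$ carries every $j$-template within distance $\eta$ of $E$.

After a bounded number of stages, (10) therefore holds for every $j$-template. Using the template centered at $u$, we obtain
$$\lambda J_s^\beta(u)\ge\kappa J_{\sigma_j,\kappa}-3D/4\qquad(|u|\le T-T_1).\tag{11}$$
The number of stages before $\sigma_{j+1}$ is reached tends to infinity. So (11) holds at the stages near $\sigma_{j+1}$.

*Changing the graphon.* By (11) and the choice of grid,
$$\lambda J_s^\beta(u)\ge\kappa J_{\sigma_{j+1},\kappa}-D\qquad(|u|\le T_1).\tag{12}$$
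By (7), the stage carries the centered $(j+1)$-template. The deficit is again $D$, so the argument repeats along the grid.

*Conclusion.* At $t^*$, inequality (12) verifies the hypothesis of Lemma 5 with $\varepsilon=(1-\kappa/\lambda)/c+D/\lambda$. The library eventually contains every fixed tuning. We may therefore let $H\to\infty$, $D\to0$ and $\kappa\uparrow\lambda$. Assumption 4 gives the first part of (4). The second follows from Fatou's lemma and the lower bound in Theorem 1. ∎

### A.5 Proof of Theorem 3

Without Assumption 3, errors could grow in directions that the tree does not detect. We exclude this by using the fact that the tree profile is also an upper bound for the states.

Fix $t$. Call $\lambda$ *regular* if, for each integer $T$, we have $J_{t,\kappa,T}\to J_{t,\lambda,T}$ uniformly as $\kappa\uparrow\lambda$. These profiles are monotone in $\kappa$ and equicontinuous in $(u,q,v)$. Hence all but countably many $\lambda$ are regular.

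**Lemma 6.** *Let $\lambda$ be regular, and fix $T$ and $\varepsilon>0$. There is $\delta>0$ with the following property. If the initial states are within $\delta$ of $J_{\rm id}$, and (9) holds with $\mathsf U_t$ in place of $\mathsf U_{\tau_s}$, then $J_s^\beta\ge J_{t,\lambda,T}-\varepsilon$ for all $s$ and $\beta$.*

*Proof.* Write $E_\kappa=J_{t,\kappa,T}$. By (P3), the null space of the form $E_\lambda(u)(q,\cdot)$ does not depend on $q$. Let $\Pi_u$ be the projection onto its orthogonal complement, and put
$$j(u)=\inf\bigl\{E_\lambda(u)(q,v):(q,v)\in\mathcal K,\ \|\Pi_uv\|^2>c/(2\lambda)\bigr\}.$$
This is positive by compactness. It is measurable, because $\Pi_u$ is the strong limit of $M_u(M_u+1/k)^{-1}$, where $M_u$ is the operator of $E_\lambda(u)(1,\cdot)$.

Choose $j_0>0$ so that $\mathcal N=\{u:j(u)<2j_0\}$ has measure at most $c/(4\lambda)$. Choose $\kappa<\lambda$ with $\|E_\kappa-E_\lambda\|\le\min(j_0,\varepsilon/2)$. Let
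$$D=\min\{c(\lambda-\kappa)j_0/\lambda,\ c\varepsilon/4\}.$$

Let $\omega>0$ be small, and take $d$ with $\|J^d-E_\lambda\|\le\omega/2$, where $J^d$ is the tree profile at density $\lambda$. Every state is at most $J_{\rm id}+\delta$. Apply (9) and Lemma 1 up to $d$ times. For small $\delta$,
$$J_s^\beta\ge E_\lambda-\omega\quad(s\le d),\qquad J_s^\beta\le E_\lambda+\omega\quad(s\ge d).$$

We claim that $\kappa\,w*E_\kappa\le\lambda\,w*J_s^\beta+D$ for all $s$ and $\beta$. This holds for $s\le d$ if $\lambda\omega\le D$. Suppose it holds at some $s\ge d$, and put $J'=\mathsf U_t(\lambda\,w*J_s^\beta(u))$. By Lemma 1, for all $v\in L^2$,
$$E_\kappa(u)(q,v)-D\|v\|^2/c\le J'(q,v)\le E_\lambda(u)(q,v)+\lambda\omega\|v\|^2/c .\tag{13}$$

Take $(q,v)\in\mathcal K$. The upper bound gives $J'(q,v-\Pi_uv)\le C\omega$. By the Cauchy–Schwarz inequality for this form, $J'(q,v)\ge J'(q,\Pi_uv)-C\sqrt\omega$. Since $E_\kappa\le E_\lambda$ on $L^2$, we also have $E_\kappa(u)(q,\Pi_uv)=E_\kappa(u)(q,v)$. The lower bound in (13), applied to $\Pi_uv$, now gives
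$$\{\kappa E_\kappa(u)-\lambda J'\}(q,v)\le\lambda D\|\Pi_uv\|^2/c-(\lambda-\kappa)E_\kappa(u)(q,v)+C\sqrt\omega .$$

As in Lemma 2, the right side is at most $D/2+C\sqrt\omega$ for $u\notin\mathcal N$. On $\mathcal N$ it is at most $\lambda D/c+C\sqrt\omega$. Average over folds, use (9), and convolve with $w\le1$. The deficit at stage $s+1$ is at most $3D/4+C\sqrt\omega+\lambda\delta$. This is at most $D$ for small $\omega$ and $\delta$, which proves the claim.

The claim and Lemma 1 give $J_{s+1}^\beta\ge E_\kappa-D/c-\delta\ge E_\lambda-\varepsilon$ for all $s$. ∎

To prove Theorem 3, let $\lambda$ be regular and a continuity point of $\mathcal R$. By (7), choose $T$ with $J_{t,\lambda,T}(u)\ge J_{t,\lambda}-\varepsilon$ on $|u|\le2$. The library contains the run with the true grouping. Lemmas 4, 6 and 5 give
$$\limsup\mathbb E\,\mathcal L(t)\le\mathcal R(t,\lambda)+4\varepsilon+C/H .$$
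Let $\varepsilon\to0$ and $H\to\infty$, and use the lower bound in Theorem 1. ∎

### A.6 Proof of Theorem 1

Fix $t\in(0,1)$, write $N=N(t)$, and let $\mathcal B$ be the nodes entering in $t+h[-T,T]$. Index by $e$ the triples $(i,j,k)$ with $i<j$ in $\mathcal B$ both present at $t_k$. Put $f_e=f(\xi_i,\xi_j,t_k)$ and $a_e=\rho_{t_k}/\lambda$. Then
$$W:=\sum_ea_e=\{T+O(1)\}N,\qquad|\mathcal B|\sim2TN .$$
Let $A_\kappa$ be Poisson counts with means $\kappa a_ef_e$, and put $\operatorname{mse}(\kappa)=\sum_ea_e\mathbb E\operatorname{Var}(f_e\mid A_\kappa)$.

*Side information.* With $\psi(x)=x\log x$, the mutual information of a Poisson channel satisfies (Guo et al., 2008; Atar and Weissman, 2012)
$$\operatorname{MI}(\xi_{\mathcal B};A_\kappa)=\int_0^\kappa\sum_ea_e\,\mathbb E\bigl\{\psi(f_e)-\psi(\mathbb E[f_e\mid A_{\kappa'}])\bigr\}\,d\kappa' .\tag{14}$$
Let $O$ be independent of the counts given $\xi_{\mathcal B}$, and let $\operatorname{mse}_O$ be the error when $O$ is also observed. Subtract from (14) its version conditional on $O$. The left side becomes $\operatorname{MI}(O;A_\kappa)\le\operatorname{MI}(O;\xi_{\mathcal B})$. Since $\psi''\ge1$ on $(0,1]$, the right side is at least $\frac12\int_0^\kappa(\operatorname{mse}-\operatorname{mse}_O)$. Both errors are nonincreasing in $\kappa$. Hence, for $\kappa_1<\kappa_2$,
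$$\operatorname{mse}(\kappa_2)\le\operatorname{mse}_O(\kappa_1)+\frac{2\operatorname{MI}(O;\xi_{\mathcal B})}{\kappa_2-\kappa_1}.\tag{15}$$

*Comparison with the tree.* We show that
$$\liminf\operatorname{mse}(\kappa)/W\ge\mathcal R(t,\kappa).\tag{16}$$
Take nodes $i,j$ whose entry coordinates converge to $u,u'$. Reveal the positions of all nodes at graph distance at least $d$ from $\{i,j\}$, and let $U$ be the remaining nodes.

Given $\xi$, the edges from an explored node to unexplored nodes form a Poisson process. By the law of large numbers, its intensity converges weakly to the offspring intensity of Section 3. Breadth-first exploration therefore shows that the two marked neighborhoods converge to independent trees, and that $|U|=O_P(1)$.

The posterior density of $\xi_U$ is proportional to the product of $f_e$ over the edges meeting $U$, times $\exp(-\kappa\sum a_ef_e)$, where the sum is over triples meeting $U$. Uniformly in $\xi_U$, the exponent equals
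$$-\kappa\sum_{l\in U}\int_{-T}^Tw(u_l-u'')\,du''\int f(\xi_l,y,t)\,dy+o_P(1).$$
Each edge factor is within $o(1)$ of its value at time $t$. So the posterior is within $o_P(1)$ of the tree posterior in total variation.

The tree posterior variance is a bounded, almost everywhere continuous function of the marked trees. Its expectation therefore converges to $\iint f^2-\mathcal E_t(J^d(u),J^d(u'))$. As $d\to\infty$, this has a limit of at least $\mathcal R(t,\kappa)$, by (7). Revealing positions can only lower the risk, so (16) follows.

*Lower bound.* Let $O$ consist of the positions outside $\mathcal B$ and all edges with an endpoint outside $\mathcal B$. Given the outside positions, only edges leaving $\mathcal B$ depend on $\xi_{\mathcal B}$. Their total intensity is $O(N)$, uniformly in $T$. Comparing their law with the law under $f\equiv1$ gives $\operatorname{MI}(O;\xi_{\mathcal B})\le CN$.

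Let $\bar R_{n,T}(t)$ be the average of $R_n$ over $t+h[-T,T]$. The triples $e$ include all pairs present during this period, except during its first term, and extend at most one term beyond it. Hence $\bar R_{n,T}(t)$ is within $O(1/T)+o(1)$ of $W^{-1}\sum_ea_e\mathbb E\operatorname{Var}(f_e\mid\text{all data})$. For $\lambda'>\lambda$, (15) and (16) give
$$\liminf\bar R_{n,T}(t)\ge\mathcal R(t,\lambda')-\frac CT-\frac{C}{T(\lambda'-\lambda)} .$$
Since $\int_I\bar R_{n,T}=\int_IR_n+o(1)$, Fatou's lemma applies. Let $T\to\infty$ and then $\lambda'\downarrow\lambda$.

*Upper bound.* Choose $\kappa<\lambda$ that is regular for this $t$, and let $\varepsilon>0$. Using $A_\kappa$, start a run at the beginning of $\mathcal B$ from the true grouping, and let $O$ be that grouping. Lemmas 4–6 apply at density $\kappa$, because $\mathsf U_{\tau_s}=\mathsf U_t+o(1)$ within the block. They give a tuning, independent of the block's half-width $T$, whose risk is at most $\mathcal R(t,\kappa)+\varepsilon+o(1)$. This holds at all times in the block except for boundedly many terms at its ends.

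Also $\operatorname{MI}(O;\xi_{\mathcal B})\le C'N$, where $C'$ depends on the tuning but not on $T$. By (15),
$$\limsup_{T\to\infty}\limsup_n\bar R_{n,T}(t)\le\mathcal R(t,\kappa)+\varepsilon .$$
Let $\varepsilon\to0$ and $\kappa\uparrow\lambda$, and apply Fatou's lemma to the bounded functions $\bar R_{n,T}$. The two bounds agree wherever the monotone function $\lambda\mapsto\int_0^1\mathcal R(t,\lambda)\,dt$ is continuous.

*Proof of (3).* Condition on the block memberships and compare the counts with those of the $r$-block function. The divergence between Poisson laws with means $a,b$ is at most $(a-b)^2/b$. Together with (14), this gives
$$\tfrac12\lambda\operatorname{mse}(\lambda)\le\operatorname{MI}(\xi_{\mathcal B};A_\lambda)\le|\mathcal B|\log r+\lambda W\{\varepsilon_r^2/c+o(1)\}.$$
Use (16) and let $T\to\infty$. ∎

### A.7 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\deg(x)=\int f(x,y,t)\,dy$ and take $T_0=1$. For $|u|\le1$ we have $\int_{-1}^1w(u-u')\,du'\ge1/2$. So the degree of the root can be thinned to a Poisson variable $Y$ with mean $\lambda_0\deg(X)/2$.

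If $\mathbb E\{v(X)\mid Y\}=0$, then $ve^{-\lambda_0\deg/2}$ is orthogonal to every polynomial in $\deg$. Since $\deg$ is one-to-one, $v=0$. The quantity $\mathbb E[\mathbb E\{v(X)\mid Y\}^2]$ is continuous in $(t,v)$. Compactness now gives Assumption 3.

For the second claim, let $\omega$ be the oscillation of $f(\cdot,\cdot,t)$. The difference of two profiles with uniform marginals is unchanged when $v$ is replaced by $v-aq$, for a scalar $a$. For $(q,v)\in\mathcal K_t$, we can choose $a$ with $\|v-aq\|\le\omega$. By Lemma 1, $D=\sup_{\mathcal K_t}(J_{t,\lambda}-J^{\rm loc}_{t,\lambda})$ satisfies $D\le\lambda\omega^2D/c$. Hence $D=0$, and the two fixed points coincide. ∎

*Proof of Proposition 2.* All functions in $\mathcal V$ are constant on blocks, and each $q\in\mathcal Q$ has $\max q/\min q\le2r$. Consider an observation whose laws under any two blocks have Hellinger affinity at most $\chi$. Under block probabilities $\pi_a\propto q_a$, the expected posterior variance of $\Theta=v/q$ is at most
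$$\frac\chi4\sum_{a\ne b}\sqrt{\pi_a\pi_b}\,(\Theta_a-\Theta_b)^2\le2r^2\chi\,\mathbb E\Theta^2 .$$
So its profile is at least $(1-2r^2\chi)J_{\rm id}$.

Let $\kappa\in[\lambda/2,\lambda]$ and $\nu=d_0\theta_1^2/r\ge C_0\log r$. In the experiment defining $\mathsf U_t(\kappa J_{\rm id}/4)$, compare blocks $a>b$. The number of neighbors in block $a$ has mean at least $\nu/4$ under $a$, and at most half of that mean under $b$. Hence $\chi\le e^{-\nu/100}$, and
$$\mathsf U_t(\kappa J_{\rm id}/4)\ge(1-\varepsilon)J_{\rm id},\qquad\varepsilon=2r^2e^{-\nu/100}.\tag{17}$$
Take $C_0$ so large that $4r^5\nu\varepsilon<1/2$ whenever $\nu\ge C_0\log r$. A window with $T\ge1$ contains at least half the mass of $w(u-\cdot)$. Induction in (17) gives $J_{t,\kappa,T}(u)\ge(1-\varepsilon)J_{\rm id}$, and Assumption 3 follows.

On $\mathcal K_t$ we have $\kappa J_{\rm id}\le\lambda(\max f)^2/\min f\le4r^5\nu$, with the extrema taken at time $t$. By (17) and the first inequality of Lemma 1, the map $J\mapsto\mathsf U_t(\kappa J)$ contracts distances on $\mathcal K_t$ among profiles $J\ge J_{\rm id}/2$. It has at most one fixed point there. Thus $J_{t,\kappa-}=J_{t,\kappa+}$ for $\kappa\in(\lambda/2,\lambda]$, which gives Assumption 4.

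As $\zeta(t)\to\infty$, the expected degrees of the blocks diverge, with limiting ratios different from one. The degree alone then has affinity $\chi\to0$. So for large $\zeta(t)$ we have $J^{\rm loc}_{t,\lambda}\ge J_{\rm id}/2$, and uniqueness shows that $t$ is easy.

Finally, $J_{t,\lambda}\ge(1-\varepsilon)J_{\rm id}$ gives $\mathcal R(t,\lambda)\le2\varepsilon\iint f^2$, with $\varepsilon\le r^{-5}$. When $\zeta(t)=0$, the variance of $f$ is of order $r^{-1}\iint f^2$. ∎
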